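# Short Proofs for Subsumption and Generalization of Temporal Event Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theoretical result of Fern, Givan, and Siskind on the temporal logic AMA: subsumption is polynomial for timelines and coNP-complete for their conjunctions, least-general generalizations exist and have an explicit form, and they can be exponentially large. First, we represent timelines by step functions, so that the combinatorics of aligning timelines reduces to pointwise union and intersection. We then obtain both lower bounds from models with only three states. This yields a new, two-paragraph proof of the size bound and improves it from $2^{\Omega(\sqrt N)}$ to $2^{\Omega(N)}$ for inputs of size $N$. Finally, as a separate application, we prove the conjecture of the same authors that the smallest least-general generalization of two AMA formulas can be doubly exponential.

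## 1. Introduction

An event can often be described by the conditions that hold, one after another, while it takes place. A block rests on a table, and then it is held by a hand. Fern, Givan, and Siskind (2002), henceforth FGS, call such a description an *MA timeline*, and a conjunction of timelines an *AMA formula*. They learn event definitions from video by computing the least-general generalization (LGG) of positive examples.

Their analysis is spread over several theorems, none of which they single out. We therefore take its central claims together (their Theorems 9, 11–14, and 17). The operators IG and IS, defined in Section 3, align timelines in all possible ways and take intersections or unions of the aligned states.

**Main Theorem (FGS).**

1. *Subsumption is decidable in polynomial time for MA timelines, and is coNP-complete for AMA formulas.*
2. *Every finite nonempty set $\Sigma$ of AMA formulas has an LGG, unique up to equivalence, namely $\bigwedge \mathrm{IG}\big(\bigcup_{\Psi\in\Sigma}\mathrm{IS}(\Psi)\big)$.*
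3. *The smallest LGG of two MA timelines can have exponential size.*

We prove this from the definitions. The only outside result we use is that deciding whether a Boolean formula in disjunctive normal form (DNF) is a tautology is coNP-hard (Cook, 1971).

Section 2 describes the ideas informally. Section 3 introduces the language and three short tools. Section 4 proves the Main Theorem and derives the remaining complexity theorems of FGS. Section 5, on which nothing earlier depends, proves their Conjecture 18. Sections 6 and 7 discuss related work and conclude.

## 2. Proof Overview

**Choosing the clock.** The original proof works with discrete alignments of timelines. Its central lemma merges several alignments into one and verifies that the result is again an alignment. We instead draw each timeline as a step function on $[0,1)$. Since time can be stretched, several timelines that imply $\Theta$ can all be drawn above *the same* drawing of $\Theta$. Their pointwise intersection then lies above it too, and nothing is left to merge.

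**Testing with three states.** Let $P$ be the set of all propositions. The model $P;X;P$ satisfies a timeline exactly when $X$ contains one of its states, so the order of those states plays no role. FGS use such models for coNP-hardness. We choose inputs for which they also give the size bound. For example,
$$\{x,a\};\{x,b\}\qquad\text{and}\qquad x;\{a,b\};x$$
have the common generalizations $x;a;x$ and $x;b;x$, which reject $P;b;P$ and $P;a;P$ respectively. No single timeline generalizing both inputs rejects both models, since it must have a state properly contained in $\{a,b\}$. Repeating this example $n$ times forces $2^n$ timelines.

## 3. Representing Timelines with Schedules

### 3.1 AMA Syntax and Semantics

Let $P$ be the finite set of available propositions. A *state* is a subset of $P$, read as a conjunction, and we omit the braces around singletons. An *MA timeline*, or just *timeline*, is a nonempty sequence of states $s_1;\dots;s_n$. A *factor* of a timeline is a nonempty run of consecutive states. An *AMA formula* is a finite nonempty set of timelines, read as a conjunction. Its *size* counts states and occurrences of propositions.

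A model specifies which propositions are true at each point of a finite integer interval, so we write it as a timeline $W=w_0;\dots;w_{m-1}$. Unfolded, the recursive definition of FGS says that $W$ *satisfies* $s_1;\dots;s_n$ iff there are integers $l_j\le r_j$ with
$$l_1=0,\quad r_n=m-1,\quad l_{j+1}\in\{r_j,r_j+1\},\quad s_j\subseteq w_i\ \text{ for } l_j\le i\le r_j. \tag{1}$$
A model satisfies an AMA formula iff it satisfies each of its timelines. A formula *rejects* the models that do not satisfy it.

We write $\Psi\le\Psi'$, and say that $\Psi'$ *subsumes* $\Psi$, if all models of $\Psi$ satisfy $\Psi'$. A *generalization* of a set of formulas subsumes each member. An *LGG* is a generalization that is minimal under $\le$.

### 3.2 Schedules

**Definition 1 (Schedule).** *A schedule of $s_1;\dots;s_n$ is a function on $[0,1)$ that takes the value $s_j$ on $[t_{j-1},t_j)$, for some cuts $0=t_0<\dots<t_n=1$.*

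Inclusions, unions, and intersections of schedules are taken pointwise.

**Lemma 1.** *For timelines $W$ and $\Phi$, the following are equivalent:*

- *(i) $W$ satisfies $\Phi$;*
- *(ii) $f\supseteq g$ for some schedules $f$ of $W$ and $g$ of $\Phi$;*
- *(iii) $W\le\Phi$.*

*In (ii), either one of the two schedules may be prescribed in advance.*

**Proof**: Any two schedules of a timeline differ by an increasing piecewise-linear bijection $h$ of $[0,1)$, and $f\supseteq g$ implies $f\circ h\supseteq g\circ h$. This proves the last claim.

To compare (i) and (ii), rescale time to $[0,m)$ and prescribe $f(t)=w_{\lfloor t\rfloor}$. Given the cuts of $g\subseteq f$, the integers $l_j=\lfloor t_{j-1}\rfloor$ and $r_j=\lceil t_j\rceil-1$ satisfy (1). Conversely, given (1), define the inner cuts by $t_j=r_j+1$ if $l_{j+1}=r_j+1$, and $t_j=r_j+j/n$ otherwise. Then $l_j\le t_{j-1}<t_j\le r_j+1$, so the resulting schedule lies below $f$.

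If (ii) holds, any model of $W$ has a schedule $e\supseteq f\supseteq g$, which gives (iii). Finally, (iii) implies (i) because $W$ satisfies itself. □

We use Lemma 1 from now on without comment. It shows in particular that
$$\text{if }\Phi\le\Theta,\text{ every state of }\Phi\text{ contains a state of }\Theta,\text{ and every state of }\Theta\text{ is contained in a state of }\Phi. \tag{2}$$

### 3.3 Interdigitations

**Definition 2 (Interdigitation).** *An interdigitation of a nonempty set $\Gamma=\{\Phi_1,\dots,\Phi_k\}$ of timelines is a set of $k$-tuples of positions, one from each $\Phi_i$, that is totally ordered componentwise and uses every position of every $\Phi_i$. Listing the tuples in order, and intersecting the states named by each, gives a timeline. The set of these timelines is $\mathrm{IG}(\Gamma)$. Taking unions instead gives $\mathrm{IS}(\Gamma)$.*

An interdigitation has no more tuples than $\Gamma$ has states, so both sets are finite.

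Given schedules $f_i$ of the $\Phi_i$, the tuples of positions that are current at a common time form an interdigitation. Every interdigitation arises this way, by giving its tuples consecutive time intervals. Thus $\bigcap_i f_i$ is a schedule of a member of $\mathrm{IG}(\Gamma)$, and every member has a schedule of this form. The same holds for $\bigcup_i f_i$ and $\mathrm{IS}(\Gamma)$.

**Proposition 2.** *For any timeline $\Theta$:*

1. *$\Phi\le\Theta$ for all $\Phi\in\Gamma$ iff $G\le\Theta$ for some $G\in\mathrm{IG}(\Gamma)$.*
2. *$\Theta\le\Phi$ for all $\Phi\in\Gamma$ iff $\Theta\le S$ for some $S\in\mathrm{IS}(\Gamma)$.*

**Proof**: Fix a schedule $g$ of $\Theta$. If every $\Phi_i\le\Theta$, choose schedules $f_i\supseteq g$. Then $\bigcap_i f_i\supseteq g$, which provides $G$. Conversely, every $G\in\mathrm{IG}(\Gamma)$ subsumes every $\Phi_j$, because $f_j\supseteq\bigcap_i f_i$. For part 2, reverse the inclusions and use unions. □

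Reading $\Theta$ as a model, part 2 says that
$$\text{an AMA formula }\Psi\text{ is equivalent to the disjunction of the timelines in }\mathrm{IS}(\Psi). \tag{3}$$

### 3.4 Probes

For a state $X$, we call the model $P;X;P$ a *probe*.

**Lemma 3.** *For timelines $U$ and $\Theta$, we have $P;U;P\le\Theta$ iff $U\le K$ for some factor $K$ of $\Theta$. In particular, $P;X;P$ satisfies $\Theta$ iff $X$ contains a state of $\Theta$.*

**Proof**: For the forward direction, restrict schedules $f\supseteq g$ to the interval that $f$ devotes to $U$. For the converse, take the interval that a schedule of $\Theta$ devotes to $K$, and shorten it slightly at both ends. Schedule $U$ above $K$ there, and use $P$ elsewhere. □

## 4. Subsumption and Generalization

Theorems 4 and 5 below give part 1 of the Main Theorem. Theorem 6 gives part 2, and Theorem 7 gives part 3.

### 4.1 Subsumption

**Theorem 4.** *Whether $w_1;\dots;w_m\le s_1;\dots;s_n$ can be decided in polynomial time.*

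**Proof**: Schedules $f\supseteq g$ exist iff some interdigitation uses only pairs $(i,j)$ with $w_i\supseteq s_j$. An interdigitation is increasing and skips no position, so it is precisely a path from $(1,1)$ to $(m,n)$ with steps $(1,0)$, $(0,1)$, and $(1,1)$. The question is therefore one of reachability in a graph with at most $mn$ vertices. □

**Theorem 5.** *AMA subsumption is coNP-complete.*

**Proof**: By (3), $\Psi\not\le\Psi'$ iff $S\not\le\Theta$ for some $S\in\mathrm{IS}(\Psi)$ and $\Theta\in\Psi'$. The interdigitation producing $S$ is a polynomial-size certificate, which Theorem 4 checks.

For hardness, take a DNF formula over $p_1,\dots,p_n$ with terms $d_1,\dots,d_m$. Let $P$ consist of the $2n$ literals, treated as unrelated propositions. Terms and truth assignments are then subsets of $P$. Put
$$\Psi=(P;\emptyset;P)\wedge\bigwedge_{i=1}^n\big[(p_i;\bar p_i)\wedge(\bar p_i;p_i)\big].$$
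By Lemma 3, the probe of each assignment satisfies $\Psi$.

Conversely, a schedule of any model of $\Psi$ begins and ends with $P$. For each $i$, there are times $s,t$ such that it contains $p_i$ on $[0,s)\cup[t,1)$ and $\bar p_i$ on $[0,t)\cup[s,1)$. It thus contains $p_i$ throughout if $t\le s$, and $\bar p_i$ throughout otherwise. So the model satisfies $P;X;P$ for some assignment $X$.

It follows that $\Psi\le d_1;\dots;d_m$ iff the probe of every assignment satisfies $d_1;\dots;d_m$. By Lemma 3, this says that every assignment contains a term, that is, the DNF formula is a tautology. □

### 4.2 Least-General Generalization

**Theorem 6.** *Let $\Sigma$ be a finite nonempty set of AMA formulas, let $\Gamma=\bigcup_{\Psi\in\Sigma}\mathrm{IS}(\Psi)$, and let $L=\bigwedge\mathrm{IG}(\Gamma)$. Then $L$ generalizes $\Sigma$ and is subsumed by every generalization of $\Sigma$. Hence the LGGs of $\Sigma$ are exactly the formulas equivalent to $L$.*

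**Proof**: By (3), a timeline generalizes $\Sigma$ iff it generalizes $\Gamma$. By Proposition 2, this holds iff it subsumes a timeline of $L$. So every timeline of $L$ generalizes $\Sigma$, and every timeline of any generalization subsumes $L$. □

When $\Sigma$ consists of timelines, $\Gamma=\Sigma$ and $L=\bigwedge\mathrm{IG}(\Sigma)$. Even then, there may be no small formula equivalent to $L$.

**Theorem 7.** *Every LGG of*
$$\begin{aligned}
\Phi_1&=\{x,a_1\};\{x,b_1\};\ \dots\ ;\{x,a_n\};\{x,b_n\}\quad\text{and}\\
\Phi_2&=x;\{a_1,b_1\};x;\ \dots\ ;x;\{a_n,b_n\};x
\end{aligned}$$
*has at least $2^n$ timelines.*

**Proof**: Consider the $2^n$ probes $P;X;P$ in which $X$ consists of one member of each pair $\{a_i,b_i\}$. *An LGG rejects all of them.* Given $X$, let $c_i$ be the member of $\{a_i,b_i\}$ outside $X$. The timeline $x;c_1;x;\dots;x;c_n;x$ subsumes $\Phi_2$ state by state. It also subsumes $\Phi_1$, since $x$ holds throughout $\Phi_1$ and $c_i$ can be scheduled strictly inside $\{x,c_i\}$. It therefore subsumes the LGG by Theorem 6, and it rejects $P;X;P$ by Lemma 3.

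*A timeline $\Theta$ of an LGG rejects at most one of them.* Suppose $X$ and $X'$ differ on the pair $\{a_i,b_i\}$, and apply (2) twice. Since $\Phi_2\le\Theta$, some state $s$ of $\Theta$ is contained in $\{a_i,b_i\}$. Since $\Phi_1\le\Theta$, we have $s\ne\{a_i,b_i\}$. So $s\subseteq X$ or $s\subseteq X'$, and by Lemma 3 one of the two probes satisfies $\Theta$. □

These inputs have size $N=O(n)$, so the bound is $2^{\Omega(N)}$. This is optimal up to the constant in the exponent. By the path description in Theorem 4, two timelines of total size $N$ have at most $3^N$ interdigitations.

The complexity of recognizing an LGG (Theorem 19 of FGS) also follows.

**Proposition 8.** *Deciding whether $\Psi$ is an LGG of $\{\Psi_1,\Psi_2\}$ is coNP-hard and in coNEXP.*

**Proof**: The formula $\Psi_2$ is such an LGG iff $\Psi_1\le\Psi_2$, which gives hardness. For the upper bound, list the set $\Gamma$ of Theorem 6 in exponential time. Then $\Psi$ fails to be an LGG iff it does not subsume some member of $\Gamma$, or $S\not\le G$ for some $S\in\mathrm{IS}(\Psi)$ and $G\in\mathrm{IG}(\Gamma)$. Guess the interdigitations, which have at most exponential size, and apply Theorem 4. □

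### 4.3 Syntactic Subsumption and Generalization

Write $\Psi\le_{\rm syn}\Psi'$ if each timeline of $\Psi'$ subsumes some timeline of $\Psi$. This preorder implies $\le$, and Theorem 4 decides it in polynomial time. *Syntactic LGGs* are defined with $\le_{\rm syn}$ in place of $\le$. The next result covers Theorems 21, 24, and 25 of FGS.

**Proposition 9.** *Let $L'$ be the conjunction of the sets $\mathrm{IG}(\{\Phi_1,\dots,\Phi_k\})$ over all choices $\Phi_i\in\Psi_i$. Then $L'$ is a syntactic LGG of $\Psi_1,\dots,\Psi_k$, unique up to mutual syntactic subsumption. Theorem 7 also holds for syntactic LGGs.*

**Proof**: A timeline $\Theta$ syntactically subsumes every $\Psi_i$ iff it subsumes all members of some choice $\Phi_1,\dots,\Phi_k$. By Proposition 2, this holds iff $L'\le_{\rm syn}\Theta$. So the syntactic generalizations are exactly the formulas that syntactically subsume $L'$. When the inputs are timelines, $L'$ is the formula $L$ of Theorem 6, so every syntactic LGG is an LGG. □

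## 5. Extension to Doubly Exponential Size

The formula in Theorem 6 has at most doubly exponential size, and FGS conjecture that doubly exponential growth is unavoidable for some pairs of AMA formulas. We prove this by forcing generalizing timelines to list $2^n$ patterns, and then distinguishing the possible orders of the list. The three lemmas of this section are proved in Appendix A.

For $n\ge1$, let $P$ consist of $\#$, $v_0$, and $a_i,b_i,x_i,y_i,v_i$ for $1\le i\le n$. Let $Q$ be $P$ with all $x_i$ and $y_i$ removed. Put
$$A=v_0;a_1;x_1;v_1;\dots;a_n;x_n;v_n,\qquad B=v_0;b_1;y_1;v_1;\dots;b_n;y_n;v_n.$$
A *splice* is a timeline of either of two kinds:

1. for some $0<k<n$, a nonempty prefix of one of $A,B$ that stops before $v_k$, followed by a nonempty suffix of the other that starts after $v_k$;
2. for some $i$, the prefix of $A$ ending with $x_i$, followed by the suffix of $B$ starting with $y_i$.

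Let $H=\#;S_1;\#;\dots;\#;S_r;\#$ list all $O(n^2)$ splices. Our two inputs, of total size $O(n^3)$, are
$$\Psi=A\wedge B\wedge(P;\emptyset;P)\qquad\text{and}\qquad\Phi=H;Q.$$

For each $c\in\prod_i\{a_i,b_i\}$, let $F_c=v_0;c_1;v_1;\dots;c_n;v_n$. A *catalogue* is $H$ followed by all $2^n$ timelines $F_c$, each once, in any order. There are $(2^n)!$ catalogues. They all have the same length, their states are singletons, and adjacent states differ.

**Lemma 10.** *Every catalogue subsumes $\Psi$ and $\Phi$.*

**Lemma 11.** *A timeline that subsumes $\Psi$ and $\Phi$ has an empty state or has a catalogue as a (not necessarily consecutive) subsequence.*

**Lemma 12.** *Each catalogue $T$ rejects a model $W_T$ that satisfies every timeline having an empty state or having a catalogue other than $T$ as a subsequence.*

**Theorem 13.** *Every LGG of $\Psi$ and $\Phi$ has at least $(2^n)!$ timelines.*

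**Proof**: By Lemma 10 and Theorem 6, an LGG is subsumed by every catalogue $T$, so it rejects every $W_T$. By Lemmas 11 and 12, each of its timelines rejects $W_T$ for at most one $T$. □

## 6. Related Work

We first compare our argument with the original one, which is the only earlier proof we know, and then turn to neighboring work.

### 6.1 The Original Proof

The language, the operators IG and IS, the LGG formulas, and the path algorithm of Theorem 4 are due to FGS. Our proof differs from theirs in three places.

**Basic properties.** Proposition 2 is essentially their Lemma 5, and Theorem 6 is deduced from it much as they do. They prove that lemma by constructing and verifying a merged interdigitation. Their proof of (3) also relies on a model-embedding lemma for a richer interval logic. Lemma 1 removes the need for both arguments. FGS use continuous time to explain their semantics, following Siskind (2001), but carry out their proofs discretely.

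**Hardness.** The reduction in Theorem 5 is a trimmed version of theirs, which already contains probes and oppositely ordered pairs of timelines. Their Lemma 10, which analyzes the interdigitations of $2n$ four-state timelines, becomes a comparison of two cuts.

**Size.** Their example has two $k$-state timelines over a $k\times k$ grid of propositions. They normalize an LGG to a subset of IG, classify its members as lattice paths, and show that $\binom{2k-2}{k-1}$ paths are indispensable. That last step uses a long separating model, an induction, and an explicit alignment with every other path. Theorem 7 needs none of these steps. Their bound has a larger base if only states are counted. Their states have $k$ propositions each, however, so in terms of input size the bound is $2^{\Theta(\sqrt N)}$. The model $W_T$ in our Lemma 12 adapts the separating model of their Lemma 16.

### 6.2 Alignments and Temporal Queries

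The correspondence between changes of clock and monotone paths is familiar from the Fréchet distance between curves (Alt & Godau, 1995; Eiter & Mannila, 1994). The counting in Theorems 7 and 13 follows the standard fooling-set pattern (see Kushilevitz & Nisan, 1997). Concatenating independent binary choices is a folklore way to give two strings exponentially many maximal common subsequences.

Jung, Ryzhikov, Wolter, and Zakharyaschev (2024) and Ryzhikov, Wolter, and Zakharyaschev (2026) study containment and most specific fitting queries in temporal languages built from "next" and "eventually." Those queries constrain selected time points, whereas an AMA state constrains a whole interval. We do not use their results.

## 7. Conclusion

We have derived the subsumption and generalization theorems of FGS from two facts: either schedule in a comparison may be fixed in advance, and a probe ignores the order of states. The same tools give the stronger size bounds in Table 1. Our examples, like the original one, use a growing set of propositions. We have not determined the worst case for a fixed set, or the best exponent of $N$ in the second row.

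| Inputs | Lower bound in FGS | Lower bound here |
|---|---|---|
| Two MA timelines | $2^{\Omega(\sqrt N)}$ | $2^{\Omega(N)}$ |
| Two AMA formulas | $2^{\Omega(\sqrt N)}$ | $2^{2^{\Omega(N^{1/3})}}$ |

Table 1: Worst-case size of the smallest LGG for inputs of size $N$.

## Appendix A. Proofs Omitted from Section 5

**Proof of Lemma 10**: Let $T$ be a catalogue. All states of each $F_c$ are contained in $Q$, so $\Phi\le T$. A model $W$ of $\Psi$ begins and ends with $P$, so $W\le P;W;P$. By Lemma 3, it suffices to show that $W$ satisfies a splice or some $F_c$, since these are factors of $T$.

Take schedules $e,f,g$ of $W,A,B$ with $e\supseteq f\cup g$, and suppose that $W$ satisfies no splice. This has two consequences.

- For $0<k<n$, the closures of the intervals of $v_k$ in $f$ and in $g$ share a point $\tau_k$. Otherwise, take a time strictly between them that is not a cut. At that time one schedule has not reached $v_k$ and the other has passed it. Switching from the former to the latter schedules a splice of the first kind below $e$.
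- The intervals of $x_i$ in $f$ and of $y_i$ in $g$ are disjoint. Otherwise, switching from $f$ to $g$ at a common interior point schedules a splice of the second kind below $e$.

Put $\tau_0=0$ and $\tau_n=1$. On $[\tau_{i-1},\tau_i)$, the schedule $f$ runs through $v_{i-1},a_i,x_i,v_i$ and $g$ runs through $v_{i-1},b_i,y_i,v_i$, where the first and last states may receive no time.

If $y_i$ precedes $x_i$, then $g=v_i$ throughout the interval of $x_i$, and we use $f$ with $x_i$ replaced by $v_i$. Otherwise we use $g$ with $y_i$ replaced by $v_i$. The result lies below $e$ and runs through $v_{i-1},c_i,v_i$ for some $c_i\in\{a_i,b_i\}$, giving positive time to the last two. The state $v_0$ also receives positive time, because $\tau_0=0$. Joining the pieces gives a schedule of $F_c$ below $e$. □

**Proof of Lemma 11**: Let $\Theta$ subsume both inputs and have no empty state. The states of $H$ are singletons, so $H;Q\le\Theta$ gives $\Theta=H';R$. Here $H'$ is $H$ with states possibly repeated, and all states of $R$, if any, are contained in $Q$.

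For each $c$, let $U_c=v_0;D_1;\dots;D_n$, where
$$D_i=\begin{cases}\{a_i,b_i\};\{a_i,y_i\};\{a_i,v_i\};\{x_i,v_i\};v_i&\text{if }c_i=a_i,\\ \{a_i,b_i\};\{b_i,x_i\};\{b_i,v_i\};\{y_i,v_i\};v_i&\text{if }c_i=b_i.\end{cases}$$
Then $U_c$ satisfies $A$ and $B$, so $P;U_c;P$ satisfies $\Psi$ and hence $\Theta$. By Lemma 3, $U_c\le K$ for a factor $K$ of $\Theta$. By (2), $K$ has every $v_k$ as a state and does not mention $\#$.

It follows that $K$ lies either in $R$ or within one splice of $H'$. In the latter case, the splice contains every $v_k$, so it is of the second kind, and $K$ includes its junction $x_i;y_i$. This is impossible, since $x_i$ and $y_i$ occur neither in the same state nor in adjacent states of $U_c$. So $K$ lies in $R$.

Take schedules $f\supseteq g$ of $U_c$ and $K$. Then $g$ is nowhere empty and $g\subseteq f\cap Q$. During $D_i$, the values of $f\cap Q$ are
$$\{a_i,b_i\},\quad \{c_i\},\quad \{c_i,v_i\},\quad \{v_i\},\quad \{v_i\},$$
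and $v_i$ does not occur earlier. Hence $K$ has $F_c$ as a subsequence. Moreover, the state of $K$ just before the first one containing $v_i$ is $\{c_i\}$.

The factor $K$ begins with a run of states $v_0$ and mentions $v_0$ nowhere else. Drop all but the last state of this run, and call the result $K_c$. If $K_c$ and $K_{c'}$ overlap in $\Theta$, they start at the same position, since each mentions $v_0$ only in its first state. The state just before the next occurrence of $v_i$ is then both $\{c_i\}$ and $\{c'_i\}$, for each $i$, so $c=c'$.

Thus $R$ has $2^n$ disjoint factors with the respective $F_c$ as subsequences. Together with $H'$, they supply a catalogue. □

**Proof of Lemma 12**: Write $T=p_1;\dots;p_m$, and put
$$W_T=P;(P\setminus\{p_1\});P;\dots;P;(P\setminus\{p_m\});P.$$
Suppose that $f\supseteq g$ for schedules of $W_T$ and $T$. Let $j_k$ be the position of $T$ that is current when the $k$th state of the form $P\setminus\{p_k\}$ begins. Then $j_1\le\dots\le j_m$ and $j_k\ne k$. By induction, $j_k>k$ for all $k$, which is impossible for $k=m$. So $T$ rejects $W_T$.

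By Lemma 3, $W_T$ satisfies any timeline with an empty state. Now let $\Theta$ have a catalogue $q_1;\dots;q_m\ne T$ as a subsequence. Define $j_0=1$ and
$$j_k=\begin{cases}j_{k-1}+1&\text{if }q_{j_{k-1}}=p_k,\\ j_{k-1}&\text{otherwise.}\end{cases}$$
Reaching $m+1$ would require an increase at all $m$ steps, which would make the two catalogues equal. So every $j_k\le m$. Also $q_{j_k}\ne p_k$, because adjacent states of a catalogue differ.

Fix a schedule of $\Theta$. Give the states $P\setminus\{p_k\}$, in order, short separated intervals strictly inside those of the states $q_{j_k}$, and fill the remaining time with $P$. This schedule of $W_T$ lies above that of $\Theta$. □
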